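# Regular random graphs with rough spectral constraints in the bulk: where to cut the loop series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imaginary replica method writes the generating function of a spectrally constrained ensemble of regular graphs as a series over loop lengths. For rough Lagrange parameters this series diverges, and we ask where it should be cut. We fix the degree $q\ge3$ and allow any Lagrange parameter that is a polynomial plus a function of bounded variation, the latter varying only in a compact part of the Kesten–McKay bulk. We prove that the series, with its linear part resummed and the rest cut at length $N$, gives the logarithm of the partition function of $N$-node graphs up to a bounded error. The error vanishes if the parameter is absolutely continuous, or is smoothed on any scale much larger than $1/N$. In particular, a weight $e^{\alpha}$ for each eigenvalue in a fixed bulk interval produces a Fisher–Hartwig factor $N^{\alpha^2/\pi^2}$, and to leading order draws $(2\alpha/\pi^2)\log N$ extra eigenvalues into the interval.

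## 1. Introduction

Maximum entropy ensembles are the usual way to build random graphs with prescribed features. The adjacency spectrum is an attractive feature to prescribe, since it controls closed paths of all lengths at once [1]. The Lagrange parameter is then a function $\hat\varrho(\mu)$. If it is a polynomial, the weight of a graph depends only on short loops. If it has a jump, the weight depends on individual eigenvalues, and hence on the whole graph.

Aguirre López and Coolen [2] analysed these ensembles for regular graphs, using replicas with imaginary dimensions. Their non-rigorous calculation gives the generating function of a gas of independent loops, as a series over the loop length $\ell$. They note that the series need not converge. In their last example $\hat\varrho$ is a block function, which counts the eigenvalues in an interval, and they stop the series at a fixed length. But for this example the series diverges logarithmically, even after its linear part has been resummed. Is there a correct place to cut it? One might guess $\ell\sim\log N$, where loops begin to overlap.

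We show that the correct place is $\ell\sim N$. This holds for every $q\ge3$ and every Lagrange parameter that is a polynomial plus a function of bounded variation varying only inside the bulk, a class that contains all the Lagrange parameters used in [2]. The error is bounded, and it tends to zero for absolutely continuous parameters. These statements are analogues of the Fisher–Hartwig and strong Szegő theorems for Toeplitz determinants and circular ensembles; see [3, 4]. They identify the constraints in our class that can be detected from a single graph. They also show that the block function changes the spectral weight of its interval at order $N^{-1}\log N$, rather than $N^{-1}$.

The closest earlier results concern unconstrained graphs. The $1/N$ correction to the spectrum was computed with replicas in [5]. Limit laws for analytic linear statistics were proved in [6, 7], and extended in [8] to scales much larger than $1/\log N$. Local laws [9, 10] led to rigidity of the eigenvalues within $N^{o(1)}$ level spacings, outside an event of polynomially small probability [11], and to bulk universality [12, 13]. These results do not control exponential moments of an eigenvalue count, and we know of no previous evaluation of such moments at fixed degree.

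Computing a Laplace transform from a loop equation in the tilted ensemble is Johansson's method [14]; it is used close to the real axis in [15]. Loop equations were derived from edge switchings in [11, 12, 16], and switchings are used in [9, 10, 17] to show that the rest of a graph couples the two ends of an edge only weakly. We add two ingredients. One is a mean square local law, down to the scale $1/N$, for *every* measure whose weights change by a bounded factor in a switching. The other is to switch the constraint on from coarse to fine scales, so that we only ever need a first moment at the finest scale present.

Section 2 states the result, section 3 derives it, and section 4 gives applications. Two probabilistic estimates are proved in the appendices.

## 2. Definitions and main result

We fix $q\ge3$, put $r=\sqrt{q-1}$, and let $N\to\infty$ with $qN$ even. The ensemble gives a simple $q$-regular graph with $N\times N$ adjacency matrix $A$ the probability $e^{\operatorname{Tr}\hat\varrho(A)}/Z[\hat\varrho]$. The Kesten–McKay density [18] on $[-2r,2r]$ and the reduced generating function are

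$$\varrho_0(\mu)=\frac{q}{2\pi}\frac{\sqrt{4r^2-\mu^2}}{q^2-\mu^2},\qquad F_N[\hat\varrho]=\log\frac{Z[\hat\varrho]}{Z[0]}-N\!\int\!\hat\varrho\,\varrho_0 .\tag{1}$$

As in [2] we use Chebyshev coefficients, and set

$$c_n=\frac2\pi\int_0^\pi\!\hat\varrho(2r\cos\phi)\cos(n\phi)\,d\phi,\qquad \mathcal J_\ell=\sum_{j\ge1}r^{-j\ell}c_{j\ell},\qquad \lambda_\ell=\frac{(q-1)^\ell}{2\ell}.\tag{2}$$

The replica prediction is $F_N\to\sum_{\ell\ge3}\lambda_\ell(e^{\ell\mathcal J_\ell}-1)$. Its linear part can be resummed [5] into a finite signed measure $\varrho_1$:

$$\begin{aligned}\int\!\hat\varrho\,\varrho_1={}&\hat\varrho(q)+\tfrac14\hat\varrho(2r)+\tfrac14\hat\varrho(-2r)-\tfrac34c_0-\tfrac12(rc_1+qc_2+c_4)\\&-\tfrac12\sum_{n\ge1}r^{-n}c_n+\tfrac12\sum_{j,\ell\ge3}r^{(2-j)\ell}c_{j\ell}.\end{aligned}\tag{3}$$

We take (3) as a definition. If the Chebyshev series converges absolutely to $\hat\varrho$ at $q$ and $\pm2r$, substitution shows that (3) equals $\sum_{\ell\ge3}\lambda_\ell\ell\mathcal J_\ell$. The loop series cut at length $n$ is

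$$\Psi_n[\hat\varrho]=\int\!\hat\varrho\,\varrho_1+\sum_{\ell=3}^n\lambda_\ell\big(e^{\ell\mathcal J_\ell}-1-\ell\mathcal J_\ell\big).\tag{4}$$

We call $\hat\varrho=p+f$ *admissible* if $p$ is a real polynomial and $f$ is a real function of bounded variation that is constant on each side of a compact interval $I\subset(-2r,2r)$. At a jump, $f$ may take any value between its one-sided limits. We absorb a constant into $p$ so that $f=0$ to the left of $I$. Let $f_t$ be the convolution of $f$ with the Lorentzian $t/\pi(\mu^2+t^2)$, and put $\hat\varrho_t=p+f_t$. The width $t$ plays the role of the regulator in the Edwards–Jones formula.

**Theorem 1.** *Let $q\ge3$ and let $\hat\varrho=p+f$ be admissible.*

*(a) $F_N[\hat\varrho]=\Psi_N[\hat\varrho]+O(1)$. The implied constant depends only on $q$, $I$, and bounds for the total variation of $f$ and the degree and coefficients of $p$.*

*(b) If $f$ is absolutely continuous, then $F_N[\hat\varrho]=\Psi_N[\hat\varrho]+o(1)$.*

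*(c) If $t=t_N\le1$ and $Nt\to\infty$, then $F_N[\hat\varrho_t]=\Psi_\infty[\hat\varrho_t]+o(1)$.*

In (b) and (c), $\hat\varrho$ does not depend on $N$.

## 3. Evaluation of the generating function

Write $H[g]=\operatorname{Tr}g(A)-N\int g\varrho_0$. For $z=E+i\eta$ with $\eta>0$ define

$$\theta_z(\mu)=\pi^{-1}\arg(z-\mu),\qquad L(z)=H[\log(z-\cdot)],\qquad X(z)=H[\theta_z]=\pi^{-1}\operatorname{Im}L(z).$$

For $\eta=0$, $\theta_E$ is the unit step at $E$, with any value in $[0,1]$ at $E$ itself. Thus $X(E)$ is the centred number of eigenvalues above $E$, and $f_t=\int\theta_{E+it}\,df(E)$ for $t\ge0$.

We work in $\mathcal D=I+i(0,\eta_*]$, where $\eta_*\ge1$ is a constant, and enlarge $I$ and $\eta_*$ slightly when needed. We abbreviate

$$\epsilon=1/(N\eta),\qquad \chi=(\epsilon+\eta)^{1/3}.$$

Constants $C,c>0$ do not depend on $N$ or on $z\in\mathcal D$, and $N$ is always large.

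### 3.1. Pairings and switchings

Give each node $q$ half-edges, $M=qN$ in total, and let $[h]$ be the node of the half-edge $h$. A pairing is an involution $\sigma$ of the half-edges without fixed points, also regarded as a matrix. We write $\bar h=\sigma h$. With $V_{ha}=\mathbf 1([h]=a)$, put

$$A=V^T\sigma V,\qquad J=VV^T-1,\qquad B=\sigma J .$$

Then $\operatorname{Tr}B^n$ counts closed non-backtracking paths. Let $Y_n$ be the number of loops (cycles) of length at most $n$. The graph is simple when $Y_2=0$, and all simple graphs arise from equally many pairings.

A *switching* is the map $\sigma\mapsto\tilde\sigma=(h\,k)\sigma(h\,k)$. A tilde marks quantities evaluated at $\tilde\sigma$. A law $\mathbb P$ on pairings is *$\Lambda$-moderate* if $R=\mathbb P(\tilde\sigma)/\mathbb P(\sigma)\le e^\Lambda$ for all switchings. Constants may depend on $\Lambda$.

Brackets denote averages over $\sigma$ and over independent uniform half-edges $h,k$, and $\langle U;\mathcal B\rangle=\langle U\mathbf 1_{\mathcal B}\rangle$. Since a switching is a bijection,

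$$\langle U(\sigma,h,k)\rangle=\langle U(\tilde\sigma,h,k)\,R\rangle .\tag{5}$$

If $k\in\{h,\bar h\}$, then $\tilde\sigma=\sigma$. Otherwise the new pairs are $\{h,\bar k\}$ and $\{k,\bar h\}$, and

$$\xi=\tilde\sigma-\sigma=-(\mathbf 1_h-\mathbf 1_k)(\mathbf 1_{\bar h}-\mathbf 1_{\bar k})^T-(\mathbf 1_{\bar h}-\mathbf 1_{\bar k})(\mathbf 1_h-\mathbf 1_k)^T\tag{6}$$

is supported on $S=\{h,\bar h,k,\bar k\}$. Hence $\tilde A-A$ has at most one positive and one negative eigenvalue. As $\theta_z$ is monotone with values in $[0,1]$, interlacing gives

$$|\tilde X(z)-X(z)|\le1 .\tag{7}$$

**Lemma 2.** *Under a $\Lambda$-moderate law, $\langle\operatorname{Tr}B^n\rangle\le C^n$, $\langle Y_n^2\rangle\le C_n$ and $\mathbb P(Y_2=0)\ge c$. Any fixed graph with more edges than nodes occurs with probability $O(1/N)$.*

The proof is in Appendix A.

### 3.2. The non-backtracking kernel

Let $G=(A-z)^{-1}$. Define $u$ by $z=u^{-1}+(q-1)u$ and $|u|<1/r$, and put $\Delta=u^{-1}-(q-1)u$. On $\mathcal D$ the function $u$ is Lipschitz, $\operatorname{Im}u\le-c$ and $|\Delta|\ge c$. On the infinite tree, $G$ has diagonal entries $m_0=-u/(1-u^2)$, the Stieltjes transform of $\varrho_0$, and entries $um_0$ on edges [18].

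Our main object is the symmetric matrix $K=((uJ)^{-1}-\sigma)^{-1}$. Put $T=(1+u\sigma)^{-1}=(1-u\sigma)/(1-u^2)$. The Woodbury formula applied to $1-uB=T^{-1}-u\sigma VV^T$ gives

$$K=-uT-(1-u^2)TVGV^TT,\qquad \det(1-uB)=(1-u^2)^{M/2-N}u^N\det(z-A).\tag{8}$$

The second identity is the Ihara–Bass formula [19].

Let $a=[h]$, $b=[\bar h]$, $d_a=G_{aa}-m_0$ and $o_h=G_{ab}-um_0$. Then

$$x_h:=K_{hh}=-\frac{d_a-2uo_h+u^2d_b}{1-u^2},\qquad y_h:=K_{h\bar h}=\frac{u(d_a+d_b)-(1+u^2)o_h}{1-u^2}.\tag{9}$$

The equation $G(A-z)=1$ gives $\sum_{[h]=a}o_h=zd_a$. With $w=u^{-2}+(q-1)u^2$, it follows that

$$\sum_{[h]=a}y_h=\frac{u\,((A-w)d)_a}{1-u^2},\qquad \sum_hy_h=\Delta\,L'(z),\qquad \sum_hx_h=(q-2)L'(z).\tag{10}$$

For large $|z|$ we also have $\sum_hy_h=\sum_{n\ge1}u^n\operatorname{Tr}B^n$, so $L=-\sum_nu^n\operatorname{Tr}B^n/n$. Since $c_n[\log(z-\cdot)]=-2(ru)^n/n$, we recover the known trace formula

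$$H[g]=\tfrac12\sum_{n\ge1}r^{-n}c_n[g]\operatorname{Tr}B^n .\tag{11}$$

It holds for $g=\theta_z$ with $|z|$ large and, by expansion in $1/z$, for all polynomials.

We measure deviations from the tree by

$$D_h=\max(|x_h|,|x_{\bar h}|,|y_h|),\qquad \Omega_{hk}=\max_{i\in\{h,\bar h\},\,j\in\{k,\bar k\}}|K_{ij}|,\qquad \delta=\frac1M\sum_h\min(D_h^2,1).$$

As $T$ and $T^{-1}$ are bounded, $D_h$ is comparable to $\max(|d_a|,|d_b|,|o_h|)$. For any constant $\Gamma$, the Ward identity $\sum_b|G_{ab}|^2=\operatorname{Im}G_{aa}/\eta$ gives

$$M^{-1}\sum_k\Omega_{hk}^2\le C\epsilon\qquad\text{if }D_h\le\Gamma .\tag{12}$$

**Proposition 3.** *There is $\Gamma\ge1$ such that under every $\Lambda$-moderate law, for $z\in\mathcal D$ with $\eta\ge1/(2N)$:*

*(i) $\langle\delta^2\rangle+\mathbb P(\Omega_{hk}>\Gamma)+\langle D_h;D_h>\Gamma\rangle\le C\epsilon^2$;*

*(ii) $\langle\Omega_{hk}^2;\mathcal B\rangle\le C(\epsilon^3+\epsilon/s+s^2\mathbb P(\mathcal B))$ for all events $\mathcal B$ and all $s\ge1$;*

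*(iii) $\langle\min(\Omega_{hk},\Gamma)^3\rangle\le C(\epsilon^{3/2}+1/N)$.*

The proof is in Appendix B. Part (i) implies $\langle D_h\rangle\le C\sqrt\epsilon$. We write $\hat x_h,\hat y_h$ for $x_h,y_h$ multiplied by $\mathbf 1(D_h\le\Gamma)$.

A switching acts on $K$ by

$$\tilde K=K+K\xi\tilde K=K+K(\xi+\xi\tilde K\xi)K .\tag{13}$$

Let $\mathcal T$ be the event that $|S|=4$ and that the entries of $K$ and $\tilde K$ on $S\times S$ are at most $\Gamma$ in modulus. Put $P=D_h+D_k+\Omega_{hk}$. On $\mathcal T$, (13) shows that these entries of $\tilde K$ are $O(P)$, and that $\tilde y_h=\tilde K_{h\bar k}$ obeys

$$|\tilde y_h|\le C(\Omega_{hk}+D_hD_k).\tag{14}$$

### 3.3. Response at the finest scale of the constraint

Fix $\beta\ge0$ and put $H_0=H[p]-\beta Y_2$. For a real signed measure $\nu$ of bounded total variation, consider the law on pairings

$$\mathbb P_\nu\propto\exp\Big(H_0+\int X(z')\,\nu(dz')\Big).$$

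By (11), a switching changes $H_0$ by $O(1)$. It does so only if $h$ or $k$ is within bounded distance of a loop of bounded length, in $\sigma$ or in $\tilde\sigma$. Together with (7) this shows that $\mathbb P_\nu$ is moderate, and Lemma 2 gives $\mathbb P_\nu(\tilde H_0\ne H_0)\le C/N$.

**Proposition 4.** *Let $z\in\mathcal D$ with $\eta\ge1/N$, and let $\nu$ be supported on $\{z'\in\mathcal D:\operatorname{Im}z'\ge\eta\}$. Then under $\mathbb P_\nu$*

$$\langle L'(z)\rangle=\frac1{\pi i}\int\frac{\nu(dz')}{z-\overline{z'}}+O(\chi/\eta).$$

*Proof.* By (10), we must find the mean of $\tau=M^{-1}\sum_hy_h(z)$ with error $O(\epsilon\chi)$. Both $\epsilon^{3/2}$ and $1/N=\epsilon\eta$ are within this error.

*Step 1: expansion.* Fix $z'\in\mathcal D$ with $\operatorname{Im}z'\ge\eta$, and put $\nabla X=\tilde X(z')-X(z')$. In this proof $D_h$ and $\Omega=\Omega_{hk}$ denote the larger of their values at $z$ and $z'$, and $\delta=\delta(z)+\delta(z')$. The event $\mathcal T$ is required at both points, and also includes $\tilde H_0=H_0$. Since $\operatorname{Im}z'\ge\eta$, (12) and Proposition 3 still hold with the same $\epsilon$.

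Part (i) and (5) give $\mathbb P(\mathcal T^c)\le C\epsilon\chi^3$. Using also (ii) with $s=\max(1,1/\chi)$,

$$\langle1+|\tilde y_h|+\Omega^2;\mathcal T^c\rangle\le C\epsilon\chi .\tag{15}$$

The cubic remainders will be bounded by

$$\mathcal R=(\Omega P+D_hD_k)P\le C\big(\Omega^3+\Omega D_h^2+\Omega D_k^2+D_h^2D_k+D_hD_k^2\big).$$

Given $\sigma$, the last four terms restricted to $\mathcal T$ have mean $O(\sqrt\epsilon\,\delta+\delta^{3/2})$, by (12) and the independence of $h$ and $k$. Parts (i) and (iii) therefore give $\langle\mathcal R;\mathcal T\rangle\le C\epsilon\chi$.

On $\mathcal T$, (6) and (13) yield

$$\tilde y_h=K_{h\bar k}+(x_h-K_{hk})(x_{\bar k}-K_{\bar h\bar k})+(y_h-K_{h\bar k})(y_k-K_{h\bar k})+O(\mathcal R).\tag{16}$$

By (8), $\pi\nabla X$ is an argument of $\det(1-\xi K(z'))$, and by (7) it lies in $[-\pi,\pi]$. Hence, on $\mathcal T$,

$$\nabla X=\frac2\pi\operatorname{Im}\big(y_h+y_k-K_{h\bar k}-K_{k\bar h}\big)(z')+O(P^2).\tag{17}$$

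This is Taylor's formula for small $P$, and is trivial otherwise. In particular $|\tilde y_h|(\nabla X)^2\le C\mathcal R$ on $\mathcal T$, by (14).

By (7) and Jensen's inequality,

$$R=1+\int\nabla X\,d\nu+O\Big(\int(\nabla X)^2d|\nu|+\mathbf 1(\tilde H_0\ne H_0)\Big).$$

So (5) and (15) give

$$\langle\tau\rangle=\langle\tilde y_h\rangle+\int\langle\tilde y_h\nabla X\rangle\,d\nu+O(\epsilon\chi).\tag{18}$$

We insert (16) and (17) on $\mathcal T$, where $x,y$ equal $\hat x,\hat y$, and then remove the restriction to $\mathcal T$ by (15). In $\tilde y_h\nabla X$, everything except $K_{h\bar k}$ times the linear term of (17) is $O(\mathcal R)$. The terms that remain contain one, two or no entries of $K$ between the two edges.

*Step 2: one such entry.* Every row of $K$ sums to $(q-1)u/(1-(q-1)u)=O(1)$. The other factor, if present, depends on only one of $h,k$. Averaging first over the other half-edge shows that these terms are $O(1/N)$.

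*Step 3: two such entries.* For $z''\in\{z',\overline{z'}\}$ and $j\in\{0,1\}$ we claim that

$$\frac{\langle\operatorname{Tr}K(z)\sigma^jK(z'')\sigma^j\rangle}{M^2}=\mathbf 1(j=0,\ z''=\overline{z'})\,\frac{\Delta(z)}{M(z-\overline{z'})}+O(\epsilon\chi).\tag{19}$$

Here $K(\overline{z'})=\overline{K(z')}$. Write $u''=u(z'')$ and $\kappa=(1-u^2)(1-u''^2)$. Then $V^TT(z)\sigma^jT(z'')V=p_j(A)/\kappa$, where

$$p_0(\mu)=q(1+uu'')-(u+u'')\mu,\qquad p_1(\mu)=(1+uu'')\mu-q(u+u'').$$

By (8), the trace in (19) is $\kappa^{-1}\operatorname{Tr}[p_j(A)^2G(z)G(z'')]$ up to $O(N+|\operatorname{Tr}G(z)|+|\operatorname{Tr}G(z'')|)$. With the same error we may replace $p_j(A)$ by $p_j(z)$. Putting $m=\langle\operatorname{Tr}G\rangle/N$, the mean of the trace is

$$N\,\frac{p_j(z)^2}{\kappa}\,\frac{m(z)-m(z'')}{z-z''}+O(N).$$

At heights at least $\eta/2$ we have $|m-m_0|\le C\sqrt\epsilon$. Replacing $m$ by $m_0$ thus costs $O(N\sqrt\epsilon/\eta)$, where for $z''=z'$ we use Cauchy's estimate.

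For $z''=z'$ the divided difference of $m_0$ is bounded. For $z''=\overline{z'}$, the factor $p_j(z)^2(m_0(z)-m_0(z''))/\kappa$ is Lipschitz in $(z,z')$, and $|z-E|+|z'-E|\le2|z-\overline{z'}|$. We may therefore evaluate it at $z=z'=E+i0$. There

$$p_1(E)=0,\qquad \frac{p_0(E)^2}{\kappa}=q^2-E^2,\qquad m_0-\overline{m_0}=\frac{q\Delta}{q^2-E^2}.$$

This proves (19). Consequently the terms of this kind in (16) are negligible. In $\langle\tilde y_h\nabla X\rangle$ only $(\pi i)^{-1}K_{h\bar k}(z)\overline{K_{h\bar k}(z')}$ survives, with mean $\Delta/[\pi iM(z-\overline{z'})]+O(\epsilon\chi)$.

*Step 4: no such entry.* These terms are $\hat x_h\hat x_{\bar k}$ and $\hat y_h\hat y_k$. Given $\sigma$, their means are the squares of the empirical means of $\hat x$ and $\hat y$. By (10) and part (i), they contribute at most $C(\Sigma+\epsilon^2)$, where $\Sigma=\langle\min(|\tau|^2,1)\rangle$.

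Put $\phi=\overline\tau/\max(1,|\tau|)$. Then

$$\Sigma=\langle|\phi|^2\rangle\le\langle\phi\tau\rangle=\langle\tilde\phi\,\tilde y_hR\rangle .$$

The matrix $\tilde G-G$ has rank at most 2 and norm at most $2/\eta$, so $|\tilde\phi-\phi|\le C\epsilon$. Replacing $\tilde\phi$ by $\phi$ thus costs $O(\epsilon^{3/2})$. As in step 2, $\langle\phi K_{h\bar k}\rangle=O(1/N)$. On $\mathcal T$ both $\tilde y_h-K_{h\bar k}$ and $\tilde y_h\nabla X$ are $O(P^2)$, and $P^2\mathbf 1_{\mathcal T}$ has mean $O(\delta+\epsilon)$ given $\sigma$. By (15) and Cauchy–Schwarz,

$$\Sigma\le C\epsilon\sqrt\Sigma+C\epsilon\chi .$$

Hence $\Sigma\le C\epsilon\chi$. Multiplying (18) by $M/\Delta$ completes the proof. ∎

### 3.4. Lowering the regulator

Write $F_N(\nu)=F_N[p+\int\theta_z\,\nu(dz)]$ and

$$\mathcal E_N(\nu,\nu')=-\frac1{\pi^2}\iint\log\big(|z-\overline{z'}|+N^{-1}\big)\,\nu(dz)\,\nu'(dz').$$

Let $Q(\nu)$ be $\frac12\mathcal E_N(\nu,\nu)$ with the term $N^{-1}$ omitted.

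**Proposition 5.** *Uniformly over real $\nu$ of bounded total variation, supported in a fixed bounded part of $I+i[0,\infty)$,*

$$F_N(\nu)=\tfrac12\mathcal E_N(\nu,\nu)+O(1).$$

*Proof.* Let $\Phi_\beta(\nu)$ be the logarithm of the average of $\exp(H_0+\int X\,d\nu)$ over uniform pairings. Lemma 2, applied to $\mathbb P_\nu$ with $\beta=0$, gives $0\le\Phi_\beta-\Phi_\infty\le Ce^{-\beta}$ with $C$ independent of $\beta$. Also $F_N-\Phi_\infty$ is bounded and independent of $\nu$. Finally $\Phi_\beta(0)=O(1)$, since $H_0$ has bounded mean under each law proportional to $e^{sH_0}$, $0\le s\le1$.

Suppose first that $\nu$ is supported at heights at least $1/N$. Let $\nu_t$ be its image under $E+i\eta\mapsto E+i\max(\eta,t)$. For almost every $t$,

$$\frac{d}{dt}\Phi_\beta(\nu_t)=\frac1\pi\int_{\operatorname{Im}z<t}\operatorname{Re}\big\langle L'(\operatorname{Re}z+it)\big\rangle_{\nu_t}\,\nu(dz).$$

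By (11) and Lemma 2 this is $O(t^{-2})$ for $t\ge\eta_*$, if $\eta_*$ is chosen large. For $t\le\eta_*$ the points being moved are the lowest points of $\nu_t$, so Proposition 4 applies. Its main term gives exactly $dQ(\nu_t)/dt$. Thus

$$\Big|\frac{d}{dt}\big(\Phi_\beta(\nu_t)-Q(\nu_t)\big)\Big|\le\frac{C_\beta}{t}\Big(t+\frac1{Nt}\Big)^{1/3},\qquad \frac1N\le t\le\eta_* .\tag{20}$$

The right side has a bounded integral, which proves the claim in this case.

Now let $z=E+i\eta$ with $0\le\eta<1/N$. For $\mu\ne E$ we have $\theta_z(\mu)=\theta_E(\mu)+\pi^{-1}\arctan(\eta/(E-\mu))$. Expanding the arctangent gives

$$\big|\theta_z-(2-N\eta)\theta_{E+i/N}-(N\eta-1)\theta_{E+2i/N}\big|\le\frac{C}{1+N^2(E-\mu)^2}\le C'\big(\theta_{E+(i-1)/N}-\theta_{E+(i+1)/N}\big).$$

The last function has integral $O(1/N)$ against $\varrho_0$. So $\int X\,d\nu$ lies between $\int X\,d\nu_--C$ and $\int X\,d\nu_++C$, for two measures $\nu_\pm$ of the type already treated. They replace each low unit mass by four bounded masses of total 1, at distance $O(1/N)$. This changes $\mathcal E_N$ by $O(1)$. ∎

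### 3.5. Identification with the loop series

We now prove Theorem 1. Let $\nu=df$, and let $\nu_t$ be $\nu$ raised to height $t$.

For bounded Lagrange parameters, $\ell\mathcal J_\ell=\ell r^{-\ell}c_\ell+O(\ell r^{-2\ell})$. The $\ell$th term in (4) is therefore $\frac14\ell c_\ell^2+O(\ell^2r^{-\ell})$. By dominated convergence,

$$\Psi_n[\hat\varrho_t]-\tfrac14\sum_{\ell\le n}\ell\,c_\ell[f_t]^2\tag{21}$$

is bounded, and has a limit as $n\to\infty$ and $t\to0$. The values $n=\infty$ or $t=0$ are allowed here.

Put $z=E+it$, $z'=E'+it$, $\zeta_t=ru(z)$ and $\zeta'_t=ru(z')$. The subtracted sum in (21) equals $\pi^{-2}\iint k_{n,t}\,\nu(dE)\,\nu(dE')$, where

$$k_{n,t}=\sum_{\ell\le n}\frac{\operatorname{Im}(\zeta_t^\ell)\operatorname{Im}(\zeta_t'^{\,\ell})}{\ell},\qquad k_{\infty,t}=\frac12\log\frac{|1-\zeta_t\zeta_t'|}{|1-\zeta_t\overline{\zeta_t'}|}.$$

We need two consequences.

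(F1) *The difference $\Psi_\infty[\hat\varrho_t]-Q(\nu_t)$ is bounded on $(0,1]$ and converges as $t\to0$.* Indeed,
$$|z-\overline{z'}|=r\,|\zeta_t-\overline{\zeta_t'}|\,|1-\zeta_t\overline{\zeta_t'}|\,/\,|\zeta_t\zeta_t'|,$$
so $k_{\infty,t}+\frac12\log|z-\overline{z'}|$ is continuous up to $t=0$.

(F2) *For fixed $s\ge1$, the difference $\Psi_N[\hat\varrho]-\Psi_\infty[\hat\varrho_{s/N}]$ is bounded, and tends to zero if $\nu$ has no atoms.* Indeed, $|\zeta_t-\zeta_0|\le Ct$ and $|\zeta_t|\le1-ct$, so $k_{N,0}-k_{\infty,s/N}$ is bounded. It tends to zero whenever $E\ne E'$.

*Proof of (a).* Proposition 5 gives $F_N[\hat\varrho]=Q(\nu_{1/N})+O(1)$. Now apply (F1) and (F2). ∎

*Proof of (c).* In a uniform simple $q$-regular graph, the numbers $n_\ell$ of loops of lengths $\ell=3,\dots,n$ converge jointly to independent Poisson variables with means $\lambda_\ell$ [20, 21]. By (11) and Lemma 2, for large fixed $t$ the variable $H[\hat\varrho_t]$ converges in law to the corresponding Poisson sum $\sum_\ell\ell\mathcal J_\ell n_\ell$. Proposition 5 applied to $2\hat\varrho_t$ makes its exponential uniformly integrable. So $F_N[\hat\varrho_t]\to\Psi_\infty[\hat\varrho_t]$ for large $t$.

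We continue this in $t$. The function

$$f_t(\mu)=\frac1{2\pi i}\int\big[\log(E+it-\mu)-\log(E-it-\mu)\big]\,\nu(dE)$$

is holomorphic in $t=t_1+it_2$ for $t_1>0$, and

$$\operatorname{Re}f_t=\tfrac12\int(\theta_{E-t_2+it_1}+\theta_{E+t_2+it_1})\,\nu(dE).$$

By Proposition 5, the averages of $e^{H[\hat\varrho_t]}$ are locally bounded, uniformly in $N$, on a half-strip $t_1>0$, $|t_2|<c$. The function $\Psi_\infty[\hat\varrho_t]$ is holomorphic there, since the $c_\ell[f_t]$ decay geometrically. By Vitali's theorem, $F_N[\hat\varrho_t]\to\Psi_\infty[\hat\varrho_t]$ locally uniformly in $t>0$.

Passing to subsequences, it remains to treat $t=t_N\to0$. For fixed $t'\in(0,1)$, integration of (20) gives

$$\big|F_N(\nu_t)-Q(\nu_t)-F_N(\nu_{t'})+Q(\nu_{t'})\big|\le C_\beta\big(t'^{1/3}+(Nt)^{-1/3}\big)+Ce^{-\beta}.$$

Let $N\to\infty$, then $t'\to0$, then $\beta\to\infty$, and use (F1). ∎

*Proof of (b).* Fix $s\ge1$, put $t=s/N$, and average in the ensemble with parameter $\hat\varrho_t$. Then

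$$F_N[\hat\varrho]-F_N[\hat\varrho_t]=\log\langle e^{U(\nu)}\rangle,\qquad U(\nu)=\int\big(X(E)-X(E+it)\big)\,\nu(dE).$$

Moving a point by $s/N$ changes the kernel of $\mathcal E_N$ by a bounded amount. Proposition 5 therefore gives $\langle e^{2U(\nu)}\rangle\le C_s$. It also gives $\langle|U(\nu')|\rangle\le C_s\|\nu'\|$ for every signed measure $\nu'$ on $I$.

If $\nu'$ has a smooth compactly supported density, Lorentzian smoothing changes that density by $O(t)$ uniformly. Then $|U(\nu')|\le Ct\int|X(E)|\,dE$. This tends to zero in probability, because the spectral moments converge to those of $\varrho_0$ by (11) and Lemma 2.

Such measures $\nu'$ approximate the absolutely continuous $\nu$ in total variation. Hence $U(\nu)\to0$ in probability, and $\langle e^{U(\nu)}\rangle\to1$. This limit and (F2) remain valid if $s=s_N\to\infty$ slowly enough. Part (c) finishes the proof. ∎

## 4. Applications

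### 4.1. Recovering the replica predictions

For $\hat\varrho=\alpha\mu^3$ we have $\mathcal J_\ell=2\alpha\delta_{\ell3}$, and Theorem 1 returns $F_N\to\frac16(q-1)^3(e^{6\alpha}-1)$, as in [2]. The predictions of [2] for the loops and the spectrum hold much more generally.

**Corollary 6.** *Let $\hat\varrho$ be admissible and absolutely continuous. In its ensemble, the numbers of loops of fixed lengths $\ell\ge3$ converge jointly to independent Poisson variables with means $\lambda_\ell e^{\ell\mathcal J_\ell[\hat\varrho]}$. For every polynomial $g$,*

$$\langle\operatorname{Tr}g(A)\rangle=N\!\int\! g\varrho_0+\tfrac12\sum_{\ell\ge3}(q-1)^\ell e^{\ell\mathcal J_\ell[\hat\varrho]}\mathcal J_\ell[g]+o(1).$$

*Proof.* By Theorem 1(b),

$$\log\langle e^{H[g]}\rangle=F_N[\hat\varrho+g]-F_N[\hat\varrho]\to\sum_{\ell\ge3}\lambda_\ell e^{\ell\mathcal J_\ell[\hat\varrho]}\big(e^{\ell\mathcal J_\ell[g]}-1\big).$$

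This holds for all real multiples of $g$, so the law and the mean of $H[g]$ converge. By (11) and Lemma 2, $H[g]=\sum_\ell\ell\mathcal J_\ell[g]n_\ell$ with probability $1-O(1/N)$. The relation (2) is triangular, so $(\mathcal J_\ell[g])_{\ell\ge3}$ can be any finitely supported sequence. The Cramér–Wold theorem gives joint convergence. ∎

### 4.2. Constraints that can be detected from one graph

**Corollary 7.** *Let $\hat\varrho$ be admissible. If $\sum_\ell\ell c_\ell^2<\infty$, its ensemble and the uniform one are mutually contiguous: the same sequences of events have vanishing probability in both. Otherwise their total variation distance tends to 1.*

*Proof.* By Theorem 1(a) and (21), $F_N[s\hat\varrho]=\frac14s^2\sum_{\ell\le N}\ell c_\ell^2+O(1)$ for $|s|\le2$. The second moments of the two likelihood ratios are $e^{F_N[2\hat\varrho]-2F_N[\hat\varrho]}$ and $e^{F_N[\hat\varrho]+F_N[-\hat\varrho]}$. They are bounded if the sum converges. If it diverges, the Hellinger affinity $e^{F_N[\hat\varrho/2]-F_N[\hat\varrho]/2}$ tends to zero. ∎

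### 4.3. The block function

**Corollary 8.** *Fix $\alpha\in\mathbb R$ and $-2r<E_1<E_2<2r$, and let $\hat\varrho=\alpha\mathbf 1_{[E_1,E_2]}$. Then*

$$\frac{Z[\hat\varrho]}{Z[0]}=N^{\alpha^2/\pi^2}\exp\Big(\alpha N\!\int_{E_1}^{E_2}\!\varrho_0+O(1)\Big).$$

*In this ensemble, the number $\mathcal I$ of eigenvalues in $[E_1,E_2]$ and the centred counting function satisfy*

$$\mathcal I=N\!\int_{E_1}^{E_2}\!\varrho_0+\frac{2\alpha}{\pi^2}\log N+O(\sqrt{\log N}),$$

$$X(E)=\frac{\alpha}{\pi^2}\log\frac{|E-E_2|+1/N}{|E-E_1|+1/N}+O(\sqrt{\log N}).$$

*The last two errors are measured in mean absolute value, uniformly for $E$ in compact subsets of $(-2r,2r)$.*

*Proof.* The first formula is Proposition 5, with $\nu$ consisting of masses $\alpha$ at $E_1$ and $-\alpha$ at $E_2$. For $\nu'$ on $I$ with $\|\nu'\|\le2$ and $|s|\le1$, the same proposition gives

$$\log\Big\langle\exp s\Big(\int X\,d\nu'-\mathcal E_N(\nu,\nu')\Big)\Big\rangle=\tfrac12s^2\mathcal E_N(\nu',\nu')+O(1).$$

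The right side is bounded for $s=\pm(\log N)^{-1/2}$. Take for $\nu'$ the masses $+1,-1$ at $E_1,E_2$, or a unit mass at $E$. ∎

For $\alpha\ne0$ the number of displaced eigenvalues is thus unbounded. They are spread evenly over the logarithmic scales of distance from the two endpoints, from $1/N$ up to 1. No cutoff independent of $N$ can reproduce this. There is no conflict with the simulations in [2]: for $\alpha=0.5$ and $N=1000$, the logarithmic term is only about 0.7 eigenvalues.

## 5. Discussion

For admissible constraints, the gas of independent loops gives the generating function up to a bounded error when it is cut at $\ell\sim N$, the inverse level spacing. This is far beyond the lengths at which the loops of a graph are disjoint. Short loops contribute Poisson factors. The long ones add up to the logarithmic energy familiar from the Gaussian orthogonal ensemble.

We have not determined the bounded term for a sharp jump, nor proved Corollary 6 in that case. Theorem 1(c) suggests that each jump contributes one further factor from the scale $1/N$. We expect this factor to be that of the Gaussian orthogonal ensemble. A proof would seem to need the universality results of [12, 13] under the tilted law, which by Corollary 7 is asymptotically singular with respect to the uniform one. Rough constraints at the spectral edges, and couplings that grow with $N$ as in the shattering transition of [2], are also outside our theorem.

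## Appendix A. Short loops under moderate laws

We prove Lemma 2. Let $\mathcal A_\ell$ be the event that $\sigma$ contains $\ell$ given disjoint pairs, the last being $\{h,h'\}$. There are $M-2\ell+1$ half-edges $k\ne h$ outside the earlier pairs. For each of them, conjugation by $(h'\,k)$ maps $\mathcal A_\ell$ onto $\mathcal A_{\ell-1}\cap\{\sigma h=k\}$. These images are disjoint, so

$$\mathbb P(\mathcal A_\ell)\le(2e^\Lambda/M)^\ell\qquad(\ell\le M/4).$$

This gives the claim about subgraphs, and $\langle Y_n\rangle\le C^n$ for $n\le M/4$.

A closed non-backtracking path of length $n$ contains a loop of length at most $n$, so $\operatorname{Tr}B^n\le C^nY_n$. For $n>M/4$ we use $\operatorname{Tr}B^n\le M(q-1)^n$ instead. The law reweighted by $1+Y_n$ is again moderate, which bounds $\langle Y_n^2\rangle$.

Finally, choose a constant $j_0$ with $\mathbb P(Y_2\le j_0)\ge\frac12$. Suppose that $Y_2=j\in[1,j_0]$. Take $h$ on a loop of length at most 2, and $k$ at distance more than 3 from all such loops. There are at least $M/2$ choices, and each switching lowers $Y_2$. Afterwards $[h]$ and $[\tilde\sigma k]$ are equal or adjacent, so a given $\tilde\sigma$ arises from at most $CM$ pairs $(h,k)$. Thus $\mathbb P(Y_2=j)\le C\,\mathbb P(Y_2<j)$, and iteration gives $\mathbb P(Y_2=0)\ge c$. ∎

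## Appendix B. The local law

We prove Proposition 3. Sections B.1 and B.2 apply to every moderate law, a freedom that is used in B.3.

### B.1. Large entries need two rare events

We show that, for some $\Gamma$ depending only on $q$ and $\mathcal D$,

$$\mathbb P\big(\max(D_h,\Omega_{hk})>\Gamma\big)\le C(\epsilon^2+\langle\delta^2\rangle).\tag{B1}$$

On the tree, the $2\times2$ block of $G$ on an edge has real eigenvectors and eigenvalues $-u/(1\mp u)$, whose imaginary parts are bounded below. So there is $\gamma_0\in(0,1)$ such that $D_k\le\gamma_0$ forces $\operatorname{Im}G\ge\gamma_0$ on the block of the edge of $k$. In particular, the ends of that edge are distinct.

Identify an edge with its set of ends. Call it *$\vartheta$-free* of a set $W$ of nodes if it has $D\le\gamma_0$, is disjoint from $W$, and satisfies

$$|\psi(v)|\le\vartheta\sqrt\eta\,\|\psi\|\qquad\text{for both ends $v$ and all }\psi\in G\,\mathbb C^W .$$

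The orthogonal projection onto $G\,\mathbb C^W$ has trace $|W|$. So at most $|W|/(\vartheta^2\eta)$ nodes violate the last condition. For given $\sigma$, fixed $\vartheta$ and bounded $|W|$, a uniform edge therefore fails to be free with probability $O(\delta+\epsilon)$.

Let $\vartheta_0=\sqrt{\gamma_0/8}$. Suppose that $e$ is $\vartheta_0$-free of $W$, and let $\varphi,\varphi'$ be supported on $e,W$ respectively. We have $\eta G^*G=(G-\overline G)/2i$ and $\|G\overline{\varphi'}\|=\|G\varphi'\|$. These give

$$\eta\|G\varphi\|^2\ge\gamma_0\|\varphi\|^2,\qquad \eta\,|(G\varphi)^*G\varphi'|\le\vartheta_0\sqrt{2\eta}\,\|\varphi\|\,\|G\varphi'\|.$$

So $|(G\varphi)^*G\varphi'|\le\frac12\|G\varphi\|\|G\varphi'\|$, and

$$\|G\varphi\|+\|G\varphi'\|\le2\|G(\varphi+\varphi')\| .\tag{B2}$$

Fix nodes $a,b_0$. Let $W_0$ consist of these two and the neighbours of $a$. Draw independent uniform half-edges $k_1,k_2,k_3$, with edges $e_1,e_2,e_3$. Let $\mathcal F_i$ be the event that $e_i$ is not $\vartheta_0$-free of the union of $W_0$ and the other two edges. By (B2), $\mathcal F_3$ implies one of the following:

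- $e_1$ is not $\vartheta_0$-free of $W_0\cup e_2$;
- $e_3$ is not $\frac12\vartheta_0$-free of $W_0\cup e_2$;
- $e_3$ is not $\frac12\vartheta_0$-free of $e_1$.

Each of these events involves only two of the edges. Intersecting it with the $\mathcal F_i$ of the remaining edge, we find that $\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3$ has probability $O((\delta+\epsilon)^2)$ given $\sigma$.

Since $q\ge3$, we can choose distinct half-edges $h_1,h_2,h_3$ at $a$. For the rest of B.1, let $\varpi=(h_1k_1)(h_2k_2)(h_3k_3)$ and $\tilde\sigma=\varpi\sigma\varpi^{-1}$. The matrix $\tilde A-A$ is supported on $W=W_0\cup e_1\cup e_2\cup e_3$, and $W$ contains all new neighbours of $a$.

Suppose that $\mathcal F_i$ does not occur, and put $v=[\bar k_i]$, $v'=[k_i]$. Then $\varpi k_i\in\{h_1,h_2,h_3\}$, even if other half-edges coincide. The only change at $v$ is therefore that its neighbour $v'$ is replaced by $a$.

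For $b\in W$ let $\psi=\tilde G\mathbf 1_b$. Then $\psi=G(\varphi+\varphi')$, where

$$\varphi+\varphi'=\mathbf 1_b-(\tilde A-A)\psi$$

is split into its parts on $e_i$ and on $W\setminus e_i$. By (B2) and freeness, both $\|\varphi\|$ and $|\psi(v')|$ are at most $C\sqrt\eta\|\psi\|$. Since $\varphi(v)=\mathbf 1_b(v)-\psi(a)+\psi(v')$, we obtain

$$|\tilde G_{ab}|\le1+C\big(\operatorname{Im}\tilde G_{bb}\big)^{1/2}.$$

Three switchings change probabilities by a factor at most $e^{3\Lambda}$. So, outside an event of probability $C(\epsilon^2+\langle\delta^2\rangle)$, the same inequality holds for $G$ whenever $b$ is $a$, $b_0$ or a neighbour of $a$. The choice $b=a$ bounds $G_{aa}$, and the other choices then bound the off-diagonal entries. Given $\sigma$, each end of a uniform edge is a uniform node, so (B1) follows from (8).

### B.2. A closed inequality

Put $\omega=\epsilon+\langle\delta^2\rangle$. We show that

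$$\langle\delta\rangle\le C\omega .\tag{B3}$$

By (B1) and (5), $\mathbb P(\mathcal T^c)\le C\omega$. Squaring (14) and using (5) and (12) gives $\langle|\hat y_h|^2\rangle\le C\omega$.

Let $\hat d_a=d_a$ if some half-edge at $a$ has $D_h\le\Gamma$, and $\hat d_a=0$ otherwise. Then $\hat d$ is bounded and $\|\hat d\|^2\le CN\delta$. If all half-edges at $a$ have $D_h\le\Gamma$, then $\hat d=d$ at $a$ and at its neighbours. So (9), (10) and (B1) give

$$\langle\|(A-w)\hat d\|^2\rangle\le CN\omega,\qquad \langle\delta\rangle\le CN^{-1}\langle\|\hat d\|^2\rangle+C\omega .\tag{B4}$$

On the closure of $\mathcal D$, $w$ is real only if $u^2<0$. In that case $w\le-q$, with equality only at $z=0$. For any fixed $\gamma_1>0$, the condition $|w+q|\ge\gamma_1$ thus keeps $w$ away from $[-q,q]$, which contains the spectrum of $A$. Then (B4) proves (B3).

Suppose instead that $|w+q|<\gamma_1$. Equation (9) gives $|x_h+x_{\bar h}|\le C(|d_{[h]}+d_{[\bar h]}|+|y_h|)$. Also $\sum_h|\hat d_{[h]}+\hat d_{[\bar h]}|^2=2\hat d^*(A+q)\hat d$. By (B4),

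$$\langle|\hat x_h+\hat x_{\bar h}|^2\rangle\le C\big(\omega+\sqrt{\omega\langle\delta\rangle}+\gamma_1\langle\delta\rangle\big).\tag{B5}$$

We bound the left side from below with a switching. On $\mathcal T$, let $\rho$ be the largest modulus of an off-diagonal entry of $K$ or $\tilde K$ on $S$. Then $\langle\rho^2;\mathcal T\rangle\le C\omega$. By (13),

$$|\tilde x_i-x_i|\le C(|x_i|^2+\rho)\qquad(i\in S),$$

and the same holds with $x$ and $\tilde x$ exchanged.

Put $\varsigma=|\tilde x_h+\tilde x_{\bar k}|$. These bounds give $|x_h|\le C(\varsigma+|x_{\bar k}|+\rho)$, and hence $|x_h|^2\le C(\varsigma+|x_hx_{\bar k}|+\rho)$. The same bound holds for $|x_{\bar k}|^2$. Therefore

$$|x_h+x_{\bar k}|\le C(\varsigma+|x_hx_{\bar k}|+\rho).$$

Given $\sigma$, the half-edges $h$ and $\bar k$ are independent and uniform, while in $\tilde\sigma$ they are paired. Squaring and using (5),

$$2\langle|\hat x_h|^2\rangle\le\langle|\hat x_h+\hat x_{\bar k}|^2\rangle\le C\langle|\hat x_h+\hat x_{\bar h}|^2\rangle+C\omega .$$

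Since $\langle\delta\rangle\le2\langle|\hat x_h|^2\rangle+C\omega$, (B5) yields (B3) once $\gamma_1$ is small enough.

### B.3. The second moment of $\delta$

The matrix $\tilde G-G$ is a sum of two rank one matrices, each of norm at most $2/\eta$. By Cauchy–Schwarz, the moduli of its entries on nodes and edges sum to $O(1/\eta)$. Thus $|\tilde\delta-\delta|\le C\epsilon$. For $\gamma>0$, reweight the law by

$$\mathcal W=(\epsilon+\delta)\,e^{-(\delta-\gamma)_+/\epsilon}.$$

The result is $(\Lambda+C)$-moderate, with $C$ independent of $\gamma$. Applying (B3) to it gives

$$\langle\mathcal W\delta\rangle\le C_1\big(\epsilon\langle\mathcal W\rangle+\langle\mathcal W\delta^2\rangle\big).$$

Choose $\gamma=1/(4C_1)$. Then $C_1\mathcal W\delta^2\le\frac12\mathcal W\delta+Ce^{-\gamma/\epsilon}$. Also $\langle\mathcal W\rangle\le\epsilon+\langle\mathcal W\delta\rangle^{1/2}$. It follows that

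$$\langle\delta^2;\delta\le\gamma\rangle\le\langle\mathcal W\delta\rangle\le C\epsilon^2 .\tag{B6}$$

We control the event $\delta>\gamma$ by continuity in $\eta$. At height $\eta_*$, approximate $(\mu-z)^{-1}$ uniformly on $[-q,q]$ by a polynomial of bounded degree. Comparison with the tree gives $\delta\le\gamma/4+CY_n/N$ for a constant $n$. By Lemma 2, $\delta>\gamma/2$ has probability $O(N^{-2})$ at that height.

Next, $|\eta\,\partial_\eta G_{ab}|\le(\operatorname{Im}G_{aa}\operatorname{Im}G_{bb})^{1/2}$, which is bounded on edges with $D_h<1$. So $\delta$ is a Lipschitz function of $\log\eta$. Choose a geometric sequence of heights $\eta_j$ from $\eta$ to $\eta_*$, along which $\delta$ changes by at most $\gamma/2$ per step. To pass from at most $\gamma/2$ to above $\gamma$, it must visit $(\gamma/2,\gamma]$. By (B6),

$$\mathbb P(\delta>\gamma)\le CN^{-2}+C\sum_j(N\eta_j)^{-2}\le C\epsilon^2 .$$

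Hence $\langle\delta^2\rangle\le C\epsilon^2$, and the probability in (B1) is $O(\epsilon^2)$.

### B.4. Tails

For $s\ge1$ put $z_s=E+is\eta$. By the spectral theorem, $\|G(z_s)\mathbf 1_a\|\le\|G(z)\mathbf 1_a\|\le s\|G(z_s)\mathbf 1_a\|$. The resolvent and Ward identities then give

$$|G_{ab}(z)-G_{ab}(z_s)|\le s\,(\operatorname{Im}G_{aa}\operatorname{Im}G_{bb})^{1/2},\tag{B7}$$

where the right side may be evaluated either at $z$ or at $z_s$.

Evaluating it at $z_s$ and using (B1) there gives $\mathbb P(D_h>Cs)\le C\epsilon^2/s^2$. If $s\eta>\eta_*$ this event is empty, because $D_h\le C/\eta$. Integration over $s$ completes the proof of (i).

For (ii), let $a$ and $b$ be ends of the edges of $h$ and $k$ respectively. By the Ward identity and (i), the event $\max(D_h,D_k)>\Gamma$ contributes $O(\epsilon^3)$ to $\langle|G_{ab}|^2\rangle$. Outside it, (B7) gives $|G_{ab}(z)|^2\le2|G_{ab}(z_s)|^2+Cs^2$, and $\langle|G_{ab}(z_s)|^2\rangle\le C\epsilon/s$. Since $\Omega_{hk}\le C(1+\max|G_{ab}|)$ by (8), this proves (ii).

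### B.5. The third moment

For $v\in\mathbb C^q$ write $v_+=\sum_iv_i$. We use the inequality

$$r^{-3}\sum_i|v_+-v_i|^3\le\tfrac34\sum_i|v_i|^3+C\sum_i|v_i|^2|v_+-v_i| .\tag{B8}$$

If $v\ne0$ and the last sum vanishes, then exactly one $v_i$ is nonzero. The left side is then $r^{-1}\sum_i|v_i|^3$, and $r^{-1}<\frac34$. Homogeneity and compactness of the unit sphere give (B8).

Let $l$ be a further independent uniform half-edge. At a node $a\ne[l]$, put $v_h=K_{\bar hl}$ for the $q$ half-edges $h$ at $a$. The identity $K=uJ+uJ\sigma K$ reads $K_{hl}=u(v_+-v_h)$. Write $\psi_h=\min(|K_{hl}|,\Gamma)$. Averaging (B8), and using $|u|\le1/r$ and (i),

$$\tfrac14\langle\psi_h^3\rangle\le C\langle\psi_{\bar h}^2\psi_h\rangle+C(\epsilon^2+1/N).$$

By (5), $\langle\psi_{\bar h}^2\psi_h\rangle\le e^\Lambda\langle\tilde\psi_{\bar k}^2\tilde\psi_h\rangle$. With probability $1-O(\epsilon^2+1/N)$, the event $\mathcal T$ holds and $D_l,\Omega_{hl},\Omega_{kl}\le\Gamma$. In that case (13) gives $|\tilde K_{il}-K_{il}|\le CP(\Omega_{hl}+\Omega_{kl})$ for $i\in S$, so

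$$\tilde\psi_{\bar k}^2\tilde\psi_h\le\Omega_{kl}^2\Omega_{hl}+CP(\Omega_{hl}+\Omega_{kl})^2 .$$

In the first term we average over $h$ and $k$ using (12) at $l$, which gives $O(\epsilon^{3/2})$. In the second we average over $l$ first, which gives $C\epsilon\langle P;\mathcal T\rangle=O(\epsilon^{3/2})$. Hence $\langle\psi_h^3\rangle\le C(\epsilon^{3/2}+1/N)$. Each of the four entries defining $\Omega_{hk}$ has the law of $K_{hl}$, so (iii) follows. ∎
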